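\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\risk}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\E}{\sf E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\ini}{in}
\DeclareMathOperator{\spn}{span}
\renewcommand{\thesection}{\arabic{section}}
\allowdisplaybreaks

\begin{document}
\title{How Many Features Does Invariant Matching Need?\\ Tight Worst-Case Bounds under Intervened Response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The invariant matching property of Du and Xiang allows an intervened response to be predicted in an unseen environment from one extra feature, the regression of a predictor on some of the others. We determine the cost of estimating such features by least squares from a finite unlabeled test sample. We consider Gaussian acyclic linear structural causal models with $d$ predictors, $r$ intervened coefficients and $m\ge d$ test samples, and let every method know the training distributions. In units in which the best fixed linear predictor has excess risk one, the minimax excess risk on the test sample is $r/m$. The worst-case risk, over models, of the best average of $M$ matched predictors is exactly $\max\{d-1,(d-r)(d+r-1)/(2M)\}/m$. Our main result allows any $M\le d-r$ features and any coefficients, chosen independently of the test sample. For $m\ge2d$, the worst-case risk is then of order $\min\{1,(d-r)(d-M)/(Mm)\}$. Thus for $r=1$, one feature can require order $d^2$ times more test samples than necessary, and a bounded loss in all models requires $d-O(1)$ features. These lower bounds use strongly collinear models. For one matched feature and $r=1$, a loss of order $d^{3/2}$ already occurs at condition number $O(\sqrt d)$.
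\end{abstract}

\begin{IEEEkeywords}
Distribution generalization, invariant matching, structural causal model, minimax lower bound
\end{IEEEkeywords}

\section{Introduction}
Suppose that a response $Y$ is to be predicted from $X=(X_1,\ldots,X_d)^\top$ in a new environment where only $X$ is recorded. Methods based on causal invariance~\cite{icp,sr} look for a conditional law or a conditional mean of $Y$ that all environments share, and there may be none once $Y$ is intervened. Du and Xiang~\cite{dx1} showed that prediction remains possible in linear structural causal models (SCMs) if $Y$ has a child. For a suitable index $k$ and set $S$, every environment $u$ satisfies
\begin{equation}\label{eq:imp}
\E[Y|X,U=u]=\lambda\,\E[X_k|X_S,U=u]+\eta^\top X
\end{equation}
with the same $\lambda$ and $\eta$. (We state the Gaussian case, where conditional means are linear.) This is the \emph{invariant matching property} (IMP). The feature $\E[X_k|X_S,U=u]$ involves no labels, so it can be estimated on the test sample.

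At the population level one matched feature is optimal, and all matched features give the same prediction. In finite samples they differ. The algorithm in~\cite{dx1} averages several of them. The follow-up~\cite{dx2} treats more general interventions and analyzes asymptotic generalization errors, and~\cite{dx3} fits sparse combinations of features by a Lasso. Other work on adaptation under SCMs compares methods through their target errors~\cite{cb}, gives minimax guarantees when some target labels are available~\cite{hc}, or examines the finite-sample value of invariant sets~\cite{kostin}. We know of no result on how far a better choice or combination of features can take invariant matching.

In this work, we answer this question for Gaussian SCMs in which $r$ coefficients of $Y$ are intervened. Given $m\ge d$ test samples, the minimax normalized excess risk is $r/m$, and $d-r$ features attain it. For $r=1$, the worst-case factors by which restricted methods exceed this risk are as follows.
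\begin{center}
\begin{tabular}{ll}
\hline
Best predictor built from & Worst-case factor\\
\hline
one matched feature & exactly $d(d-1)/2$\\
an average of any number of matched predictors & exactly $d-1$\\
any $M\le d-1$ features, with any coefficients & $\Theta(d(d-M)/M)$ as $m\to\infty$\\
\hline
\end{tabular}
\end{center}
The features and coefficients may be tuned with full knowledge of the model, but not on the test sample.

The last line is the difficult one. Features that are useless individually might be combined, with very large coefficients, so that their sampling errors cancel. We rule this out by letting the covariance degenerate. The span of any $M$ regression residuals then converges to a representation of the group of triangular matrices, and its small dimension limits the possible cancellation. The degeneration is modeled on the flat limit in kernel interpolation~\cite{flat}. The invariance of the limit adapts the Galligo--Bayer--Stillman theorem on generic initial ideals~\cite[Sec.~15.9]{eis}, and similar limits have been used to bound the border rank of tensors~\cite{lm}. We prove the version that we need directly. All proofs are in the appendices.

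\section{Background and Problem Formulation}
Write $[d]=\{1,\ldots,d\}$ and $I=[r]$, where $1\le r<d$. As in~\cite{dx1}, an environment is specified by a vector $\alpha\in\R^d$ supported on $I$, and
\begin{equation}\label{eq:scm}
\mathcal S:\quad X=\gamma Y+BX+\varepsilon_X,\qquad Y=(\beta+\alpha)^\top X+\varepsilon_Y .
\end{equation}
\begin{assumption}\label{as}
The noise variables are independent, centered and Gaussian with positive variances. The graph, including the edges $X_j\to Y$ for $j\in I$, is acyclic, and $Y$ has a child.
\end{assumption}
A \emph{model} consists of all parameters other than $\alpha$. Suprema over $\mathcal S$ range over the models satisfying Assumption~\ref{as} with the given $d$ and $r$.

Let $(X^0,Y^0)$ solve~\eqref{eq:scm} at $\alpha=0$, and define
\[
\Sigma=\Cov(X^0),\quad \E[Y^0|X^0]=\theta^\top X^0,\quad v=\frac{\Cov(X^0,\varepsilon_Y)}{\Var(\varepsilon_Y)},\quad \lambda_Y=1-\theta^\top v,\quad J=v^\top\Sigma^{-1}v .
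\]
The vector $v$ lists the total effects of $Y$ on $X$. Acyclicity gives $v_I=0$. The first child of $Y$ in a causal order has a nonzero total effect, so $J>0$. Also $\lambda_Y>0$, since $\lambda_Y\Var(\varepsilon_Y)=\Cov(Y^0-\theta^\top X^0,\varepsilon_Y)=\Var(Y^0|X^0)$.

The intervention amounts to adding $\alpha^\top X^0$ to $\varepsilon_Y$. Hence
\begin{equation}\label{eq:shear}
X=X^0+v\,\alpha^\top X^0,\qquad Y=Y^0+\alpha^\top X^0,\qquad \E[Y|X]=\theta_\alpha^\top X,\quad \theta_\alpha=\theta+\lambda_Y\alpha .
\end{equation}
Here the map $X^0\mapsto X$ is invertible and $\alpha^\top X=\alpha^\top X^0$.

The test data form a matrix $\bs X\in\R^{m\times d}$, $m\ge d$, whose rows are i.i.d.\ from an environment with unknown $\alpha$. As in~\cite{dx1}, the task is to predict the $m$ missing responses. The expected mean squared error of a prediction $\hat{\bs Y}$ is $\Var(Y|X)+\frac1m\E\|\hat{\bs Y}-\bs X\theta_\alpha\|^2$, and the first term does not depend on $\alpha$. Since the intervention is arbitrary, we define the normalized excess risk
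\begin{equation}\label{eq:risk}
\risk(\hat{\bs Y})=\frac{J}{\lambda_Y^2}\,\sup_\alpha\frac1m\E\|\hat{\bs Y}-\bs X\theta_\alpha\|^2 .
\end{equation}
Predictors may depend on the model and on $m$. Two benchmarks explain the normalization.

\begin{proposition}\label{prop:bench}
In every model, the smallest risk of a fixed linear predictor $\bs X\eta$ is $1$, and the smallest risk of any predictor is $r/m$.
\end{proposition}

Let $\Pi_S$ be the orthogonal projection onto the columns of $\bs X_S$. For $k\notin S$, the least squares estimate of the feature $(k,S)$ is $\Pi_S\bs X_k$. An \emph{$M$-feature predictor} has the form
\begin{equation}\label{eq:class}
\hat{\bs Y}=\bs X\eta+\sum_{j=1}^M\lambda_j\,\Pi_{S_j}\bs X_{k_j}.
\end{equation}
The pairs $(k_j,S_j)$ need not satisfy an IMP, and the real coefficients are unrestricted. Pairs and coefficients may be random, for instance fitted on training data, provided that they are independent of $\bs X$ and their law does not depend on the test value of $\alpha$. Let $\risk_M(\mathcal S)$ be the infimum of~\eqref{eq:risk} over this class. The class contains the Lasso predictor of~\cite{dx3} whenever at most $M$ features are selected.

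A \emph{matched predictor} is $\bs X\eta+\lambda\Pi_S\bs X_k$, where $(k,S,\lambda,\eta)$ satisfies~\eqref{eq:imp} for all $\alpha$. Let $\risk_M^{\rm av}(\mathcal S)$ be the smallest risk of a convex combination of at most $M$ matched predictors. This is the averaging step of~\cite{dx1} with exact coefficients, the best selection and the best weights.

\section{The Cost of Invariant Matching}
\subsection{A Motivating Example}
\begin{example}
Take the toy model of~\cite{dx1}: $Y=aX_1+X_2+N_Y$ and $X_3=Y+X_1+N_3$, where $X_1,X_2,N_Y,N_3$ are independent standard normal and $a$ is intervened. The matched pairs are $(3,\{1\})$, $(3,\{1,2\})$ and $(2,\{1,3\})$. By Lemma~\ref{lem:block} below, their risks are $3/(2m)$, $2/m$ and $6/m$. The minimax risk $1/m$ is attained by
\[
-\bs X_1+\tfrac12(\bs X_2+\bs X_3)+\tfrac12\Pi_{\{1\}}\bs X_3-\tfrac12\Pi_{\{1\}}\bs X_2 .
\]
The last feature is zero in the population, and is redundant in the terminology of~\cite{dx3}. Its role is to cancel part of the sampling error of $\Pi_{\{1\}}\bs X_3$.
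\end{example}

\subsection{Risk of Matched Predictors}
For $S\supseteq I$, let $g_S\in\R^d$ be $\Sigma_{S,S}^{-1}v_S$ padded with zeros, and let $J(S)=v^\top g_S$. Then $J(I)=0$ and $J([d])=J$. For $I\subseteq S\subset S'$, put
\begin{equation}\label{eq:block}
h=g_{S'}-g_S,\qquad \delta=J(S')-J(S),\qquad \hat{\bs Y}_{S,S'}=\bs X\theta+\frac{\lambda_Y}{\delta}\,\Pi_S\bs Xh ,
\end{equation}
where the predictor is defined when $\delta\neq0$. It uses only the features $(k,S)$ with $k\in S'\setminus S$.

\begin{lemma}\label{lem:block}
We have $\delta\ge0$. If $\delta>0$, then for every $\alpha$,
\begin{equation}\label{eq:err}
\hat{\bs Y}_{S,S'}-\bs X\theta_\alpha=\frac{\lambda_Y}{\delta}\,\Pi_S\bs X^0h,\qquad \risk(\hat{\bs Y}_{S,S'})=\frac{|S|\,J}{m\,\delta}.
\end{equation}
The matched predictors are exactly the $\hat{\bs Y}_{S,S'}$ with $|S'\setminus S|=1$ and $\delta>0$.
\end{lemma}

In words, a feature collects the fraction $\delta/J$ of the available information and pays for $|S|$ regression coefficients. Theorem~1 of~\cite{dx1} is the qualitative statement that $\delta>0$ gives a matching.

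\subsection{Characterization of the Worst-Case Risk}
We begin with averages, for which the answer is exact.

\begin{theorem}\label{thm:av}
For all $1\le r<d\le m$ and $M\ge1$,
\[
\sup_{\mathcal S}\risk^{\rm av}_M(\mathcal S)=\frac1m\max\left\{d-1,\ \frac{(d-r)(d+r-1)}{2M}\right\}.
\]
\end{theorem}

So in the worst case, averaging helps until $M$ is about $(d^2-r^2)/(2d)$, and then stops helping at $(d-1)/r$ times the minimax risk. General combinations can do better. For $1\le M\le d-r$, define
\[
L=\max\Bigl\{d-M,\ \frac1M\sum_{s=r}^{d-M}s\Bigr\},\qquad \bar L=\sum_{j=1}^{\lceil (d-r)/M\rceil}\max\{r,\,d-jM\}.
\]

\begin{theorem}\label{thm:main}
For all $1\le r<d\le m$ and $1\le M\le d-r$,
\begin{equation}\label{eq:main}
\Bigl(1-\frac Mm\Bigr)\frac{L}{m+L}\ \le\ \sup_{\mathcal S}\risk_M(\mathcal S)\ \le\ \min\Bigl\{1,\frac{\bar L}{m}\Bigr\}.
\end{equation}
Here $\bar L\le3L$, with $\bar L=L$ for $M=1$ and $M=d-r$, and $\bar L/L\to1$ as $M/(d-r)\to0$. For $m\ge2d$, up to universal constants,
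\begin{equation}\label{eq:order}
\sup_{\mathcal S}\risk_M(\mathcal S)\asymp\min\Bigl\{1,\frac{(d-r)(d-M)}{Mm}\Bigr\}.
\end{equation}
\end{theorem}

\begin{remark}
Let $r=1$, $d\to\infty$ and $d\le m=o(d^2)$. By~\eqref{eq:main}, there are models in which every one-feature predictor has risk at least $1-o(1)$. Such a predictor gains essentially nothing over a fixed linear rule, although risk $1/m$ is attainable in the same models. For any $r$, staying within a factor $C$ of the minimax risk for all models and all $m$ requires $M\ge d-Cr$.
\end{remark}

The models behind these lower bounds are strongly collinear, and some collinearity is necessary. Let $1/\kappa$ be the smallest eigenvalue of the conditional correlation matrix of $X_{I^c}$ given $X_I$.

\begin{proposition}\label{prop:kappa}
Every model satisfies $\risk_1^{\rm av}(\mathcal S)\le\kappa r(d-r)/m$. If $d-r\ge2$ and $1\le\kappa\le\sqrt{(d-1)/r}$, equality holds in a model with this value of $\kappa$ in which $\Sigma$ has condition number at most $2\kappa$.
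\end{proposition}

For $r=1$ and $d\ge3$, the best matched feature can therefore lose a factor $(d-1)^{3/2}$ at condition number at most $2\sqrt{d-1}$.

\begin{remark}
We do not quantify the condition numbers needed in Theorems~\ref{thm:av} and~\ref{thm:main}, and we do not know whether polynomial ones suffice. The lower bounds do not cover pairs or coefficients tuned on the test sample.
\end{remark}

\section{Algorithm}
The upper bound $\bar L/m$ needs neither the graph nor a search over subsets. Suppose that the training distributions are known and that every coefficient in $I$ varies among them. We do not analyze the error from a finite training sample.

Take one training environment as $\alpha=0$. By~\eqref{eq:shear}, $I$ is the set of coordinates in which $\theta_\alpha$ varies. For a training environment with $\alpha\ne0$ and covariance $\Sigma_\alpha$, the same equation gives $(\Sigma_\alpha-\Sigma)\alpha=(\alpha^\top\Sigma\alpha)v$. Thus
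\begin{equation}\label{eq:ident}
\frac v{\lambda_Y}=\frac{(\Sigma_\alpha-\Sigma)(\theta_\alpha-\theta)}{(\theta_\alpha-\theta)^\top\Sigma(\theta_\alpha-\theta)} .
\end{equation}
The predictor~\eqref{eq:block} is unchanged if $(v,\lambda_Y)$ is replaced by $(v/\lambda_Y,1)$. This leads to the following procedure for a budget of $M\le d-r$ features.
\begin{enumerate}
\item Compute $I$ and $v/\lambda_Y$, and relabel the predictors so that $I=[r]$.
\item Let $S_j=[\max\{r,d-jM\}]$ for $0\le j\le\lceil(d-r)/M\rceil$.
\item Choose $j\ge1$ to maximize $(J(S_{j-1})-J(S_j))/|S_j|$, and output $\hat{\bs Y}_{S_j,S_{j-1}}$.
\end{enumerate}
Its risk is at most $\bar L/m$ (Appendix~\ref{app:up}). With $M=d-r$ it is minimax in every model.

\appendices
\section{Proofs of Lemma~\ref{lem:block} and Proposition~\ref{prop:bench}}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:block}]
We have $(\Sigma g_{S'})_S=v_S=(\Sigma g_S)_S$. Hence $h^\top X^0$ is independent of $X_S^0$, and $\Var(h^\top X^0)=h^\top v=\delta\ge0$. Since $I\subseteq S$, \eqref{eq:shear} shows that $\bs X_S$ and $\bs X_S^0$ have the same column span, which contains $\bs X\alpha$. Also $\bs Xh=\bs X^0h+\delta\bs X\alpha$. This gives the first identity in~\eqref{eq:err}. The second follows from $\E\|\Pi_S\bs X^0h\|^2=|S|\delta$.

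Suppose that $(k,S)$ satisfies~\eqref{eq:imp} for all $\alpha$. For $j\in I$, the coefficient of $X_j$ on the left varies with $\alpha$, so $I\subseteq S$. Let $b$ be $\Sigma_{S,S}^{-1}\Sigma_{S,k}$ padded with zeros, and let $\lambda_{k,S}=v_k-b^\top v$. By~\eqref{eq:shear},
\[
\E[X_k|X_S]=(b+\lambda_{k,S}\alpha)^\top X .
\]
So a matching exists if and only if $\lambda_{k,S}\ne0$. In that case the matched predictor is $\bs X\theta+(\lambda_Y/\lambda_{k,S})\Pi_S\bs X(e_k-b)$. For $S'=S\cup\{k\}$, block inversion gives
\[
h=\frac{\lambda_{k,S}(e_k-b)}{\Var(X_k^0|X_S^0)},\qquad \delta=\frac{\lambda_{k,S}^2}{\Var(X^0_k|X^0_S)} ,
\]
so this predictor equals $\hat{\bs Y}_{S,S'}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:bench}]
With $h=\eta-\theta$, we have $(\eta-\theta_\alpha)^\top X=h^\top X^0+(h^\top v-\lambda_Y)\alpha^\top X^0$. Finite risk requires $h^\top v=\lambda_Y$. Under this constraint the minimum of $h^\top\Sigma h$ is $\lambda_Y^2/J$, which proves the first claim.

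By Lemma~\ref{lem:block}, $\hat{\bs Y}_{I,[d]}$ has risk $r/m$. For the converse, let $\tilde Y=v^\top\Sigma^{-1}X/J$. Then $\tilde Y=\alpha^\top X+\tilde Y^0$ with $\tilde Y^0\sim\mathcal N(0,1/J)$. The vector $X-v\tilde Y=X^0-v\tilde Y^0$ does not depend on $\alpha$, is independent of $\tilde Y^0$, and contains $X_I$. Given its $m$ samples, the problem is to estimate $\lambda_Y\bs X\alpha$ in a Gaussian linear model with design $\bs X_I$ and noise variance $1/J$.

Under the prior $\alpha_I\sim\mathcal N(0,\sigma^2\Id)$, the Bayes risk for the total squared error is $\lambda_Y^2\E\sum_{i=1}^r(J+\sigma^{-2}\mu_i^{-1})^{-1}$, where $\mu_i>0$ are the eigenvalues of $\bs X_I^\top\bs X_I$. This increases to $r\lambda_Y^2/J$ as $\sigma\to\infty$.
\end{IEEEproof}

\section{Upper Bounds in Theorems~\ref{thm:av} and~\ref{thm:main}}\label{app:up}
\emph{Theorem~\ref{thm:av}.} For $r\le s<d$, let $b_s=(J([s+1])-J([s]))/(sJ)$, so that $\sum_s sb_s=1$. If $b_s>0$, the predictor $\hat{\bs Y}_{[s],[s+1]}$ has risk $1/(mb_s)$.

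The errors~\eqref{eq:err} of these predictors are orthogonal in $L^2$. Indeed, the error at level $s$ has mean zero given $\bs X^0_{[s]}$, and $\bs X^0_{[s]}$ determines the errors at all lower levels. Averaging over a set $T$ of levels with weights proportional to $b_s$ therefore gives risk $1/(m\sum_{s\in T}b_s)$.

Let $K=\max\{d-1,\frac1M\sum_{s=r}^{d-1}s\}$. The numbers $s/K$ lie in $[0,1]$ and sum to at most $M$. Hence the (at most) $M$ largest $b_s$ sum to at least $\sum_s(s/K)b_s=1/K$, and $\risk_M^{\rm av}\le K/m$.

\smallskip
\emph{Theorem~\ref{thm:main}.} In the algorithm, the increments $J(S_{j-1})-J(S_j)$ sum to $J$, and the sizes $|S_j|$, $j\ge1$, sum to $\bar L$. The largest ratio is thus at least $J/\bar L$, and Lemma~\ref{lem:block} gives risk at most $\bar L/m$. The bound $1$ follows from Proposition~\ref{prop:bench}.

It remains to compare $L$ and $\bar L$. Direct evaluation gives $L=\bar L=\sum_{s=r}^{d-1}s$ for $M=1$, and $L=\bar L=r$ for $M=d-r$. For $M<d-r$, the first term of $\bar L$ is $d-M$ and the last is $r$. Every other term $d-jM$ is at most the mean of the integers in $(d-jM,\,d-(j-1)M]$, and these intervals are disjoint subsets of $[r,d-M]$. Therefore
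\[
\bar L\le L+(d-M)+r\le3L .
\]
With $n=d-r$ we have $L\ge(n-M+1)(d-M+r)/(2M)$, so $\bar L/L\le1+2M/(n-M+1)$. The inequality $L\le\bar L$ follows from~\eqref{eq:main} as $m\to\infty$. Finally,
\[
L\ge(d-M)\max\Bigl\{1,\frac{n/M-1}2\Bigr\}\ge\frac{n(d-M)}{3M},\qquad \bar L\le\Bigl\lceil\frac nM\Bigr\rceil(d-M)\le\frac{2n(d-M)}{M}.
\]
Hence~\eqref{eq:main} implies~\eqref{eq:order}.

\section{Hard Models, the Lower Bound in Theorem~\ref{thm:av}, and Proposition~\ref{prop:kappa}}
Let $\mathcal A$ be the linear space of $d\times d$ matrices $W$ with $W_{ij}=0$ for $j\le r<i$. For an invertible $W\in\mathcal A$ and a unit vector $y$ with $y_I=0$, define $\mathcal S(W,y)$ by
\[
Z_I\sim\mathcal N(0,\Id),\qquad Y=a^\top Z+\varepsilon_Y,\qquad Z_{I^c}=y_{I^c}Y+\zeta,\qquad X=W^\top Z .
\]
Here $Z_I$, $\varepsilon_Y\sim\mathcal N(0,\frac12)$ and $\zeta\sim\mathcal N(0,\Id-\frac12y_{I^c}y_{I^c}^\top)$ are independent, and $a=W\alpha$ ranges over all vectors supported on $I$.

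The vector $X_I$ is an invertible function of $Z_I$. The law of $X_{I^c}$ given $(X_I,Y)$ is nondegenerate and does not depend on $a$. Successive regressions in the order $X_1,\ldots,X_r,Y,X_{r+1},\ldots,X_d$ therefore write this model in the form~\eqref{eq:scm} under Assumption~\ref{as}. At $a=0$ we have $Z\sim\mathcal N(0,\Id)$. Thus $\Sigma=W^\top W$, $v=W^\top y$, $J=1$ and $\lambda_Y=\frac12$. With $\bs G$ an $m\times d$ standard Gaussian matrix, the test data satisfy
\begin{equation}\label{eq:hard}
\bs X=\bs ZW,\qquad \bs Z=\bs G(\Id+ay^\top),\qquad \bs X\theta_\alpha=\tfrac12\bs Z(y+a).
\end{equation}

Let $w_i$ be the logarithm of the $i$-th prime. Then $w_1<\cdots<w_d$, and $\nu\mapsto\langle w,\nu\rangle$ is injective on $\mathbb Z^d$. Put $D_\tau=\mathrm{diag}(\tau^{w_1},\ldots,\tau^{w_d})$. We take $W=D_\tau A$ with $\tau\downarrow0$, where $A\in\mathcal A$ satisfies
\begin{equation}\label{eq:minors}
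\det A_{[s],S}\ne0\quad\text{for every nonempty }S\subseteq[d],\text{ with } s=|S|.
\end{equation}
None of these minors vanishes identically on $\mathcal A$. To see this for $S=\{j_1<\cdots<j_s\}$, put ones at the positions $(i,j_i)$ and zeros elsewhere. So a generic $A\in\mathcal A$ satisfies~\eqref{eq:minors}.

\begin{IEEEproof}[Lower bound in Theorem~\ref{thm:av}]
Fix $y$ with $y_i\ne0$ for all $i>r$. Let $P_S$ be the orthogonal projection onto the span of the columns of $W=D_\tau A$ indexed by $S$. For $S\supseteq I$, we have $Wg_S=P_Sy$ and $J(S)=\|P_Sy\|^2$. By~\eqref{eq:minors}, this span has a basis $e_j+\sum_{i>s}O(\tau^{w_i-w_j})e_i$, $j\le s=|S|$. So it converges to $\spn(e_1,\ldots,e_s)$.

Consequently, for every matched pair with $|S|=s$, we have $\delta\to y_{s+1}^2$, and the error~\eqref{eq:err} converges almost surely to
\[
(\lambda_Y/y_{s+1})\,\Pi^{\bs G}_{[s]}\bs G_{s+1},
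\]
where $\Pi^{\bs G}_{[s]}$ projects onto the first $s$ columns of $\bs G$. The errors are bounded by a constant times $\|\bs G\|$, so the convergence also holds in $L^2$. The limits for different $s$ are orthogonal and have second moments $\lambda_Y^2s/y_{s+1}^2$.

Consider an average that puts total weight $\pi_s$ on the pairs with $|S|=s$. At most $M$ of the $\pi_s$ are nonzero. There are finitely many pairs, so uniformly over all averages,
\[
m\risk=\sum_s\frac{\pi_s^2\,s}{y_{s+1}^2}+o(1)\ \ge\ \Bigl(\sum_{s:\pi_s\ne0}\frac{y_{s+1}^2}{s}\Bigr)^{-1}+o(1),
\]
by the Cauchy--Schwarz inequality. Taking $y_{s+1}^2$ proportional to $s$ gives the bound $\frac1M\sum_{s=r}^{d-1}s$. Taking $y$ arbitrarily close to $e_d$ gives the bound $d-1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:kappa}]
Let $n=d-r$ and $\Gamma=\Cov(X_{I^c}|X_I)$, which does not depend on $\alpha$. Since $v_I=0$,
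\[
J=v_{I^c}^\top\Gamma^{-1}v_{I^c}\le\kappa\sum_{k>r}v_k^2/\Gamma_{kk}=\kappa\sum_{k>r}J(I\cup\{k\}).
\]
Some pair $(k,I)$ therefore has $\delta\ge J/(\kappa n)$, and Lemma~\ref{lem:block} gives the upper bound.

For equality, let $\varrho=(1-1/\kappa)/(n-1)$ and $\Gamma=(1+\varrho)\Id-\varrho\bs1\bs1^\top$. This is a correlation matrix with eigenvalues $1+\varrho\le2$ and $1/\kappa$. Take $W=\mathrm{diag}(\Id,\Gamma^{1/2})$ and $y_{I^c}=\bs1/\sqrt n$, so that $v_{I^c}=\bs1/\sqrt{n\kappa}$. If $S\supseteq I$ and $|S|=r+t$, then $n\kappa J(S)=t/(1-(t-1)\varrho)$. Adding one index increases this quantity by
\[
\psi(t)=\frac{1+\varrho}{(1-t\varrho)(1-(t-1)\varrho)},\qquad 0\le t\le n-1 .
\]
The function $\psi$ is convex, $\psi(0)=1$, and $\psi(n-1)\le\kappa^2\le(d-1)/r$. Hence $\psi(t)\le(r+t)/r$ throughout. By~\eqref{eq:err}, every matched predictor has risk $(r+t)n\kappa/(m\psi(t))\ge\kappa rn/m$.
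\end{IEEEproof}

\section{The Lower Bound in Theorem~\ref{thm:main}}
Let $\mathcal Z$ be the set of $m\times d$ matrices of rank $d$. In this appendix $Z$ denotes an element of $\mathcal Z$. For $S\ne\emptyset$ and $k\notin S$, the \emph{residual map} $\rho_{k,S}:\mathcal Z\to\R^m$ sends $Z$ to the least squares residual of its column $Z_k$ on $Z_S$. It is a rational function with denominator $q_S(Z)=\det(Z_S^\top Z_S)$.

Features with $S=\emptyset$ vanish. So every predictor~\eqref{eq:class} is a linear function of $\bs X$ plus a combination of $N\le M$ linearly independent residual maps $\rho_1,\ldots,\rho_N$. For such a list and an invertible $W$, let
\[
V(W)=\spn\{Z\mapsto\rho_j(ZW):\ j\le N\}.
\]
Let $\mathcal T$ be the group of invertible upper triangular $d\times d$ matrices, and let $E_{ji}$ denote the matrix units.

\subsection{The Limit Space}
\begin{lemma}\label{lem:limit}
There is an $A\in\mathcal A$ satisfying~\eqref{eq:minors} with the following property. For every list as above, $V(D_\tau A)$ has a basis $f_1^\tau,\ldots,f_N^\tau$ that converges pointwise, as $\tau\downarrow0$, to linearly independent smooth maps $f_1,\ldots,f_N$. Their span $V$ satisfies:
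\begin{itemize}
\item[(a)] if $f\in V$ and $C\in\mathcal T$, then $Z\mapsto f(ZC)$ belongs to $V$;
\item[(b)] $f(OZ)=Of(Z)$ for every $f\in V$ and every orthogonal $m\times m$ matrix $O$;
\item[(c)] $V$ contains no map $Z\mapsto Z\eta$ with $\eta\ne0$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
\emph{Step 1: initial forms.} Let $P(\xi,A)$ be a nonzero polynomial in $A\in\mathcal A$ and in auxiliary variables $\xi$. Write $P=\sum_\nu P_\nu$, where $P_\nu$ is homogeneous of degree $\nu_i$ in the $i$-th row of $A$. Let $\nu(P)$ be the unique minimizer of $\langle w,\nu\rangle$ subject to $P_\nu\ne0$, and let $\ini P=P_{\nu(P)}$. Initial forms are multiplicative.

For $C\in\mathcal T$, write $CD_\tau A=D_\tau(D_\tau^{-1}CD_\tau)A$. The matrix $(D_\tau^{-1}CD_\tau)A$ lies in $\mathcal A$ and converges to $\mathrm{diag}(C)A$, because $w$ is increasing. Hence
\begin{equation}\label{eq:init}
\tau^{-\langle w,\nu(P)\rangle}P(\xi,CD_\tau A)\ \longrightarrow\ \Bigl(\prod_iC_{ii}^{\nu_i(P)}\Bigr)\ini P(\xi,A).
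\end{equation}
By the Cauchy--Binet formula, with $H$ and $H'$ ranging over sets of size $s=|S|$,
\[
q_S(ZA)=\sum_{H,H'}\det A_{H,S}\,\det A_{H',S}\,\det(Z_H^\top Z_{H'}).
\]
Its initial form is $(\det A_{[s],S})^2q_{[s]}(Z)$, which is positive on $\mathcal Z$ under~\eqref{eq:minors}.

\smallskip
\emph{Step 2: the limit.} For $\xi=(Z,u)\in\mathcal Z\times\R^m$, abbreviate $f(\xi)=u^\top f(Z)$. For $\xi_p=(Z^{(p)},u_p)$, put
\[
\Delta(\xi_1,\ldots,\xi_N;W)=\det\bigl[u_p^\top\rho_j(Z^{(p)}W)\bigr]_{p,j\le N}=\frac{P}{P'},\qquad P'=\prod_{p,j}q_{S_j}(Z^{(p)}W).
\]
The polynomial $P$ is nonzero for $W\in\mathcal A$, because $\Id\in\mathcal A$ and the $\rho_j$ are linearly independent. There are finitely many lists. We can therefore fix $A$ satisfying~\eqref{eq:minors} such that $\ini P(\cdot,A)\not\equiv0$ for all of them. By~\eqref{eq:init}, there are an exponent $\mu$ and constants $c(C)\ne0$ such that
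\begin{equation}\label{eq:delta}
\tau^{-\mu}\Delta(\,\cdot\,;CD_\tau A)\longrightarrow c(C)\,\Delta_0(\cdot)
\end{equation}
pointwise, for every $C\in\mathcal T$. Here $\Delta_0=\ini P(\cdot,A)/\ini P'(\cdot,A)$ is smooth and not identically zero.

Fix $\xi_1,\ldots,\xi_N$ at which $\Delta_0\ne0$. For $W=CD_\tau A$ and small $\tau$, define
\[
f_p^W(\xi)=\frac{\Delta(\xi_1,\ldots,\xi_{p-1},\xi,\xi_{p+1},\ldots,\xi_N;W)}{\Delta(\xi_1,\ldots,\xi_N;W)} .
\]
These maps lie in $V(W)$, and $f_p^W(\xi_{p'})=\mathbf 1\{p=p'\}$. So they form a basis, and every $g\in V(W)$ equals $\sum_pg(\xi_p)f_p^W$. By~\eqref{eq:delta}, $f_p^{CD_\tau A}$ converges pointwise to a smooth map $f_p$ that \emph{does not depend on $C$}. The $f_p$ are linearly independent, since $f_p(\xi_{p'})=\mathbf 1\{p=p'\}$. Set $f_p^\tau=f_p^{D_\tau A}$. Passing to the limit in the expansion of $g$ shows that
\begin{equation}\label{eq:closed}
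g_\tau\in V(CD_\tau A)\ \text{ and }\ g_\tau\to g\ \text{ pointwise}\quad\Longrightarrow\quad g\in V .
\end{equation}
The map $Z\mapsto f_p^\tau(ZC)$ lies in $V(CD_\tau A)$ and converges to $Z\mapsto f_p(ZC)$. This proves (a). Property (b) holds for residual maps and passes to the limit.

\smallskip
\emph{Step 3: property (c).} Let $g\in V(A)$ be nonzero. It is a ratio of polynomials in $Z$ with denominator $\prod_jq_{S_j}(ZA)$. Expanding in powers of $\tau$ and using Step~1 for the denominator gives
\[
g(ZD_\tau)=\tau^{\mathrm{ord}(g)}\bigl(\bar g(Z)+o(1)\bigr)\quad\text{on }\mathcal Z,
\]
for a real number $\mathrm{ord}(g)$ and a map $\bar g\not\equiv0$. Since $D_\sigma D_\tau=D_{\sigma\tau}$, we have $\bar g(ZD_\sigma)=\sigma^{\mathrm{ord}(g)}\bar g(Z)$. Also $\bar g\in V$ by~\eqref{eq:closed}.

We claim that $\mathrm{ord}(g)\ge w_2$. Take $j\in S$, and subtract $A_{1k}/A_{1j}$ times column $j$ of $ZD_\tau A$ from column $k$. The result is $O(\tau^{w_2})$, and its norm bounds $\|\rho_{k,S}(ZD_\tau A)\|$. The claim follows.

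Choose a basis $g_1,\ldots,g_N$ of $V(A)$ such that each of the nested subspaces $\{g:\mathrm{ord}(g)\ge x\}\cup\{0\}$ is spanned by basis elements. Leading terms $\bar g_p$ of equal order are independent by this choice. Those of different orders are independent because they scale differently. So the $\bar g_p$ span $V$, and every $f\in V$ satisfies $f(ZD_\sigma)=O(\sigma^{w_2})$ as $\sigma\downarrow0$.

Now suppose that $Z\mapsto Z\eta$ lies in $V$ and $\eta_i\ne0$. Applying (a) with $C=\Id+E_{1i}$ and subtracting shows that $Z\mapsto Z_1$ lies in $V$. This map scales as $\sigma^{w_1}$, a contradiction.
\end{IEEEproof}

\subsection{Consequences of Small Dimension}
\begin{lemma}\label{lem:rigid}
Let $V$ be as in Lemma~\ref{lem:limit}.
\begin{itemize}
\item[(i)] There is a set $T\subseteq[d]$ with $|T|\le M$ such that, for all $f\in V$ and $Z\in\mathcal Z$, the vector $f(Z)$ lies in the span of the Gram--Schmidt vectors of $Z$ indexed by $T$.
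\item[(ii)] If $a$ is supported on $[r]$ and $y$ on $\{r+M,\ldots,d\}$, then $f(Z(\Id+ay^\top))=f(Z)$ for all $f\in V$ and $Z\in\mathcal Z$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(i) Let $Z^\circ$ consist of the first $d$ columns of the $m\times m$ identity. The space $F=\{f(Z^\circ):f\in V\}$ has dimension at most $M$. If $O$ is a diagonal sign matrix, then $OZ^\circ=Z^\circ C$ for a diagonal $C\in\mathcal T$. By (a) and (b), $OF\subseteq F$. Hence $F=\spn\{e_i:i\in T\}$ for a set $T$ with $|T|\le M$. A sign change in a coordinate $i>d$ fixes $Z^\circ$, and hence fixes $f(Z^\circ)$, so $T\subseteq[d]$.

For general $Z$, write the QR decomposition as $Z=OZ^\circ C$, with $O$ orthogonal and $C\in\mathcal T$. Then $f(Z)=Of(Z^\circ C)\in OF$.

(ii) By (a), the formula $(\Phi(C)f)(Z)=f(ZC)$ defines a smooth representation of $\mathcal T$ on $V$. Let $\phi$ be the induced representation of the Lie algebra of upper triangular matrices, which is solvable. Lie's theorem~\cite[Sec.~4.1]{hum} states that a finite-dimensional complex representation of a solvable Lie algebra is upper triangular in some basis. We apply it to the complexification of $V$.

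In such a basis, $\phi(E_{l,l+1})=[\phi(E_{ll}),\phi(E_{l,l+1})]$ is strictly upper triangular. For $j<i$, the matrix $E_{ji}$ is a nested commutator of the $i-j$ matrices $E_{j,j+1},\ldots,E_{i-1,i}$. A product of $N$ or more strictly upper triangular $N\times N$ matrices vanishes, and $N\le M$. So $\phi(E_{ji})=0$ whenever $i-j\ge M$. In particular $\phi(ay^\top)=0$. Since $\Id+ay^\top=\exp(ay^\top)$, this matrix acts trivially on $V$.
\end{IEEEproof}

\subsection{Completion of the Proof}
Choose a unit vector $y$ supported on $\{r+M,\ldots,d\}$ as follows. If $L=d-M$, take $y=e_d$. Otherwise take $y_i^2=(i-M)/(ML)$ on this set. In both cases,
\begin{equation}\label{eq:y}
\sum_{i\in T,\ i\ge r+M}\frac{y_i^2}{i-M}\le\frac1L\qquad\text{whenever }|T|\le M .
\end{equation}
Consider the model $\mathcal S(D_\tau A,y)$, with $A$ from Lemma~\ref{lem:limit}. Write a predictor as $\hat{\bs Y}=\frac12(\bs Zy+\varphi(\bs Z))$. By~\eqref{eq:hard}, its normalized loss is $\frac1m\|\varphi(\bs Z)-\bs Za\|^2$.

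Fix $t>0$ and let $a$ be uniform on $\{te_1,-te_1\}$. Let $\ell(\tau)$ be the infimum of the expected loss over predictors~\eqref{eq:class} with nonrandom pairs and coefficients. Conditioning on any random choices shows that $\risk_M\ge\ell(\tau)$. Taking $\varphi=0$ shows that $\ell(\tau)\le t^2$.

Let $\ell=\liminf_{\tau\downarrow0}\ell(\tau)$, and choose $\tau_n\downarrow0$ and predictors whose expected losses converge to $\ell$. Along a subsequence they use the same list of residual maps, so
\[
\varphi_n(Z)=Zh^{(n)}+\sum_{p=1}^Nc^{(n)}_pf_p^{\tau_n}(Z).
\]

The coefficients $(h^{(n)},c^{(n)})$ are bounded. Otherwise, divide by their norm and pass to a subsequence on which the norm diverges and the normalized coefficients converge to a unit vector $(h,c)$. Fatou's lemma gives $\bs Zh+\sum_pc_pf_p(\bs Z)=0$ almost surely. Since $\bs Z$ has a positive density and the $f_p$ are continuous, this identity holds on all of $\mathcal Z$. Property (c) forces $h=0$, and linear independence then forces $c=0$, a contradiction.

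Along a further subsequence, therefore, $\varphi_n(Z)\to\varphi(Z)=Zh+f(Z)$ pointwise, with $f\in V$. By~\eqref{eq:hard} and Lemma~\ref{lem:rigid}(ii),
\[
\varphi(\bs Z)-\bs Za=\bs Gh+f(\bs G)+(y^\top h-1)\bs Ga .
\]
Fatou's lemma and the average over the sign of $a$ give
\begin{equation}\label{eq:fatou}
m\ell\ \ge\ \E\|\bs Gh+f(\bs G)\|^2+mt^2(1-y^\top h)^2 .
\end{equation}

Let $\bs C$ be the triangular factor in the QR decomposition of $\bs G$. By Bartlett's decomposition~\cite[Sec.~3.2]{muir}, its entries are independent, with $\bs C_{jj}^2\sim\chi^2_{m-j+1}$ and $\bs C_{ji}\sim\mathcal N(0,1)$ for $j<i$. By Lemma~\ref{lem:rigid}(i), $f(\bs G)$ has no component along the Gram--Schmidt vectors outside $T$. Hence
\[
\E\|\bs Gh+f(\bs G)\|^2\ge\sum_{j\notin T}\E(\bs Ch)_j^2=\sum_{i=1}^d\omega_ih_i^2,\qquad \omega_i=\#\{j<i:j\notin T\}+(m-i+1)\mathbf 1\{i\notin T\}.
\]
We have $\omega_i\ge i-M$ for $i\in T$, and $\omega_i\ge m-M$ for $i\notin T$. Both bounds are positive on the support of $y$. By~\eqref{eq:y},
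\[
\sum_{i\ge r+M}\frac{y_i^2}{\omega_i}\le\frac1L+\frac1{m-M}.
\]
Now apply the Cauchy--Schwarz inequality to $1=y^\top h+(1-y^\top h)$ and use~\eqref{eq:fatou}. This gives
\[
1\le m\ell\Bigl(\frac1L+\frac1{m-M}+\frac1{mt^2}\Bigr).
\]
Since $\sup_{\mathcal S}\risk_M(\mathcal S)\ge\ell$ for every $t$, letting $t\to\infty$ yields
\[
\sup_{\mathcal S}\risk_M(\mathcal S)\ \ge\ \Bigl(\frac mL+\frac m{m-M}\Bigr)^{-1}\ \ge\ \Bigl(1-\frac Mm\Bigr)\frac L{m+L}.
\]
This completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{icp} J.~Peters, P.~B\"uhlmann, and N.~Meinshausen, ``Causal inference by using invariant prediction: identification and confidence intervals,'' \emph{J. R. Stat. Soc. B}, vol.~78, pp.~947--1012, 2016.
\bibitem{sr} N.~Pfister, E.~G. Williams, J.~Peters, R.~Aebersold, and P.~B\"uhlmann, ``Stabilizing variable selection and regression,'' \emph{Ann. Appl. Stat.}, vol.~15, pp.~1220--1246, 2021.
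\bibitem{dx1} K.~Du and Y.~Xiang, ``An invariant matching property for distribution generalization under intervened response,'' in \emph{Proc. EUSIPCO}, 2022, pp.~1387--1391; arXiv:2205.09162.
\bibitem{dx2} K.~Du and Y.~Xiang, ``Learning invariant representations under general interventions on the response,'' arXiv:2208.10027, 2022.
\bibitem{dx3} K.~Du and Y.~Xiang, ``Generalized invariant matching property via LASSO,'' arXiv:2301.05975, 2023.
\bibitem{cb} Y.~Chen and P.~B\"uhlmann, ``Domain adaptation under structural causal models,'' \emph{J. Mach. Learn. Res.}, vol.~22, pp.~1--80, 2021.
\bibitem{hc} W.~Ha and Y.~Chen, ``When few labeled target data suffice: a theory of semi-supervised domain adaptation via fine-tuning from multiple adaptive starts,'' arXiv:2507.14661, 2025.
\bibitem{kostin} J.~Kostin, K.~Jalaldoust, E.~Bareinboim, S.~Kpotufe, and F.~Yang, ``How useful is causal invariance for domain adaptation in finite-sample settings?'' arXiv:2606.12680, 2026.
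\bibitem{flat} T.~A. Driscoll and B.~Fornberg, ``Interpolation in the limit of increasingly flat radial basis functions,'' \emph{Comput. Math. Appl.}, vol.~43, pp.~413--422, 2002.
\bibitem{eis} D.~Eisenbud, \emph{Commutative Algebra with a View Toward Algebraic Geometry}. Springer, 1995.
\bibitem{lm} J.~M. Landsberg and M.~Micha{\l}ek, ``On the geometry of border rank decompositions for matrix multiplication and other tensors with symmetry,'' \emph{SIAM J. Appl. Algebra Geom.}, vol.~1, pp.~2--19, 2017.
\bibitem{hum} J.~E. Humphreys, \emph{Introduction to Lie Algebras and Representation Theory}. Springer, 1972.
\bibitem{muir} R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}. Wiley, 1982.
\end{thebibliography}
\end{document}
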